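# Adaptive adversaries can cost an iterated logarithm: Linear bandits on subsets of the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits on a fixed compact set of unit vectors. For large horizons $T$, the minimax regret against adaptive adversaries is $\Theta(\sqrt{T\log N_T})$, where $N_T$ is the packing number of the set at scale $T^{-1/4}$ and the constants depend only on the dimension. Thus the logarithm of the number of actions in the bound of Zimmert and Lattimore (2022) is needed on every such set. Against oblivious adversaries it can sometimes be removed: a subset of the circle admits regret $O(\sqrt T)$ if and only if its well-separated binary trees have bounded depth. In particular, one planar action set has minimax regret $\Theta(\sqrt T)$ against oblivious adversaries and $\Theta(\sqrt{T\log\log T})$ against adaptive ones. On no fixed set of unit vectors does this ratio grow faster.

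**Keywords:** Linear bandits, lower bounds, adaptive and oblivious adversaries.

## 1. Introduction

Fix $d\ge2$ and a compact set $\mathcal A$ of unit vectors that spans $\mathbb R^d$. In each of $T$ rounds an agent picks $a_t\in\mathcal A$ while an adversary picks $y_t$ with $\max_{a\in\mathcal A}|\langle a,y_t\rangle|\le1$. The agent sees only its reward $g_t=\langle a_t,y_t\rangle$. (Changing the sign of $y_t$ gives the formulation with losses.) Its regret is

$$\operatorname{Reg}_T=\max_{u\in\mathcal A}\sum_{t=1}^T\langle u-a_t,y_t\rangle .$$

An *adaptive* adversary may use the earlier actions, whereas an *oblivious* one fixes $y_1,\dots,y_T$ in advance. The corresponding minimax expected regrets are $R_T^{\rm ad}$ and $R_T^{\rm ob}$.

For $k$ actions, Zimmert and Lattimore (2022, Theorem 6) achieve regret $O(\sqrt{dT\log(k/\delta)})$ with probability $1-\delta$ against adaptive adversaries. The $\log k$ comes from a uniform prior and a union bound. It looks wasteful when $k$ is much larger than $d$, because the rewards of the actions are then strongly dependent. We ask on which action sets it can be avoided.

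**Contributions** All results concern unit-norm actions.

1. On *every* set of $k$ unit vectors, an adaptive adversary forces regret $c\sqrt{T\log k}$ once $T$ is large enough. The constant $c$ is universal.

2. For every $\mathcal A$ and large $T$, this determines $R_T^{\rm ad}$ up to a factor $O(\sqrt d)$. In particular, $R^{\rm ad}_T=O(\sqrt T)$ if and only if $\mathcal A$ is finite.

3. For $d=2$, we show that $R_T^{\rm ob}=O(\sqrt T)$ if and only if $\mathcal A$ has finite splitting number (Section 2.3). The algorithm gives most actions no initial weight and lets them earn it in randomly timed trials.

4. The points of the circle at angles $0,1,\frac12,\frac14,\dots$ have $R_T^{\rm ob}=\Theta(\sqrt T)$ and $R^{\rm ad}_T=\Theta(\sqrt{T\log\log T})$. This is the fastest possible growth of the ratio for a fixed $\mathcal A$.

**Related work** The published lower bounds we know for a fixed action set grow as $\sqrt T$ at constant confidence (Table 1). The closest is by Bacchiocchi et al. (2026), who prove that $\sqrt{dT\log(k/\delta)}$ is tight for the family of all $m$-subsets of $d$ items. Together with Audibert and Bubeck (2010), this separates the two adversaries for $d$-armed bandits by a factor $\sqrt{\log d}$, which does not grow with $T$.

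Other separations concern multiclass mistake bounds (Filmus et al., 2024) or changing action sets (Jin, 2026). The $\sqrt{T\log T}$ lower bound of Li et al. (2019) also uses changing action sets. Blanchard et al. (2026) use an adaptive adversary in a lower bound for bandit PCA, and Mayo (2026) obtains high probability regret $\tilde O(\sqrt{dT})$ on the Euclidean ball.

| Source | Action set | Adversary | Regret |
|---|---|---|---|
| Dani et al. 2007, Shamir 2015 | particular sets | oblivious | $\Omega(d\sqrt T)$ |
| Zimmert and Lattimore 2022 | any $k$ actions | adaptive | $O(\sqrt{dT\log k})$ |
| Bacchiocchi et al. 2026 | all $m$-subsets | adaptive | $\Omega(\sqrt{dT\log k})$ |
| Theorem 4 | any $k$ unit vectors | adaptive | $\Omega(\sqrt{T\log k})$ |
| Corollary 8 | one planar set | adaptive | $\Theta(\sqrt{T\log\log T})$ |
| Corollary 8 | the same set | oblivious | $\Theta(\sqrt T)$ |

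*Table 1: Bounds for large $T$, in expectation or at constant confidence.*

**Notation** The Euclidean norm is $|\cdot|$, and $\|x\|_G^2=x^\top Gx$. The letters $c,C$ denote positive universal constants. A set is $\varepsilon$-separated if its pairwise distances are at least $\varepsilon$, and $N_T$ is the largest size of a $T^{-1/4}$-separated subset of $\mathcal A$. In upper bounds, $\mathbb E_t$ conditions on the first $t-1$ rounds and on $y_t$.

By Kiefer and Wolfowitz (1960), some finitely supported distribution $p_0$ on $\mathcal A$ has a second moment matrix $G_0$ with $\|a\|^2_{G_0^{-1}}\le d$ for all $a\in\mathcal A$. Put $\kappa=\operatorname{Tr}G_0^{-1}\ge d^2$. Then $G_0\succeq I/\kappa$, so $|y_t|\le\sqrt\kappa$.

## 2. Main techniques

We use three lemmas, which are proved in Appendices A–C.

### 2.1. Biased exponential weights

Both upper bounds use the bias in Algorithm 3 of Zimmert and Lattimore (2022), which builds on Auer et al. (2002) and Bartlett et al. (2008). We need a one-step form of its analysis that allows arbitrary weights.

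Fix $\eta>0$ and an integer $M\ge1$ with $\gamma=2\eta Md\le1/2$. Before round $t$ the agent has a distribution $q_t$ on finitely many experts. Expert $e$ proposes a distribution on $\mathcal A$ with mean $x_t(e)$. Let $p_t$ follow a $q_t$-random expert with probability $1-\gamma$, and $p_0$ otherwise. Write $\mu_t$ and $G_t$ for the mean and second moment matrix of $p_t$.

With probability $1/M$ the round is a *learning round*, in which $a_t\sim p_t$ and $\hat y_t=MG_t^{-1}a_tg_t$. In other rounds $\hat y_t=0$. Define

$$z_t(v)=\eta\langle v,\hat y_t\rangle+\eta^2M\|v\|^2_{G_t^{-1}},\qquad \lambda_t=\log\sum_e q_t(e)\exp\big(z_t(x_t(e))\big).$$

**Lemma 1** *(a) If $v$ is chosen before round $t$ and $\|v\|^2_{G_0^{-1}}\le d$, then $\mathbb E_t\exp(\eta\langle v,y_t\rangle-z_t(v))\le1$.*

*(b) We have $|\lambda_t|\le1$ and $\mathbb E_t\exp(\pm(\lambda_t-\eta\langle\mu_t,y_t\rangle))\le\exp(6\eta\gamma)$.*

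We combine this with Ville's inequality: if $\mathbb E_te^{X_t}\le e^u$ for all $t\le T$, with $u\ge0$, then with probability at least $1-e^{-\iota}$ every partial sum of $(X_t)$ is at most $uT+\iota$.

### 2.2. Bounded noise

Truncating Gaussian noise would lose the logarithms under study. The following family replaces it.

**Lemma 2** *Let $S\succeq I/d$ and $\operatorname{Tr}S\le3$. For $|\theta|\le1/(64\sqrt d)$ there are distributions $P_{\theta,S}$ on the unit ball, with mean $\theta$, that have the following property. For every unit vector $a$, the laws of $\langle a,y\rangle$ under $P_{\theta,S}$ and $P_{\theta',S}$ have densities with the same support, and their relative entropy is at most*

$$2^{10}\langle a,\theta-\theta'\rangle^2/\|a\|_S^2 .$$

### 2.3. Splitting number

A *tree of depth $0$* is a single point. A *tree of depth $r$* is a union of two trees $F,F'$ of depth $r-1$ such that

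$$\operatorname{dist}(F,F')>5\max\{\operatorname{diam}F,\operatorname{diam}F'\}.$$

The *splitting number* $r(\mathcal A)$ is the supremum of the depths of trees contained in $\mathcal A$. It is a metric variant of the quantity that Bateman (2009) uses for directional maximal operators.

**Lemma 3** *Every finite $B\subset\mathcal A$ with at least two points contains, for some $r\ge1$, a tree of depth $r$ and a chain $\{u_0\}=B_0\subset\dots\subset B_r=B$ such that*

$$\operatorname{dist}(u,B_{i-1})\le24|u-v|\qquad\text{for all } i\ge1\text{ and distinct }u,v\in B_i. \tag{1}$$

*If $B$ is $\varepsilon$-separated, then $\log|B|\le r\,(5d+\log\log_2(4/\varepsilon))$.*

## 3. Adversaries and algorithms

We state all results before turning to the constructions. Theorems 4 and 6 are proved in the two subsections, and the other results in the appendix.

**Theorem 4 (Adaptive lower bound)** *Suppose that $\mathcal A$ contains an $\varepsilon$-separated set of size $k\ge2$, where $\varepsilon\le1$, and that $T\ge d\varepsilon^{-4}\log k$. Then*

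$$R_T^{\rm ad}\ge c\sqrt{T\log k}.$$

*If $k$ exceeds a universal constant, then a single adaptive adversary forces $\operatorname{Reg}_T\ge c\sqrt{T\log k}$ with probability at least $1/2$ against every agent.*

After rescaling and passing to the span, this applies to every family of $k\ge2$ subsets of $\{1,\dots,d\}$ of a common size $m$, provided $T\ge dm^2\log k$.

**Theorem 5 (Adaptive minimax regret)** *For $T\ge T_0(\mathcal A)$,*

$$c\sqrt{T\log N_T}\le R_T^{\rm ad}\le16\sqrt{dT\log N_T}.$$

Against oblivious adversaries the splitting number enters in place of $\log N_T$.

**Theorem 6 (Oblivious upper bound)** *Let $d=2$ and $r=r(\mathcal A)<\infty$. For each $T$ there is an agent such that, for every oblivious adversary and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{Reg}_T\le C\kappa\, r^{3/2}\sqrt T\,\log(2r/\delta).$$

*In particular, $R_T^{\rm ob}\le C\kappa r^{3/2}\log(2r)\sqrt T$.*

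**Theorem 7 (Oblivious lower bound)** *We always have $R_T^{\rm ob}\ge\sqrt{T/8}$. If $\mathcal A$ contains an $\varepsilon$-separated tree of depth $r\ge1$, where $\varepsilon\le1$, and $T\ge2r\varepsilon^{-4}$, then $R_T^{\rm ob}\ge c\sqrt{rT/d}$.*

**Corollary 8 (Price of adaptivity)**

*(a) For $\mathcal A_\star=\{(\cos s,\sin s):s\in\{0,1,\frac12,\frac14,\dots\}\}$,*

$$R_T^{\rm ob}=\Theta(\sqrt T)\qquad\text{and}\qquad R_T^{\rm ad}=\Theta(\sqrt{T\log\log T}).$$

*(b) For every $\mathcal A$ and $T\ge T_0(\mathcal A)$, we have $R_T^{\rm ad}\le Cd\sqrt{\log\log T}\,R_T^{\rm ob}$.*

*(c) $R_T^{\rm ad}=O(\sqrt T)$ if and only if $\mathcal A$ is finite. For $d=2$, $R_T^{\rm ob}=O(\sqrt T)$ if and only if $r(\mathcal A)<\infty$.*

By Theorems 4 and 6, the separation in (a) also holds for high probability guarantees at any fixed $\delta<1/2$.

### 3.1. An adversary that follows the posterior

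The adversary hides a good action $U$ and divides its signal by the posterior variance, in the spirit of feedback coding (Schalkwijk and Kailath, 1966). Every action then has expected regret $\Omega(\eta)$ and reveals $O(\eta)$ nats per unit of regret. This is an information ratio bound (Russo and Van Roy, 2016) in the reverse direction.

**Proof [Theorem 4]** The first claim of Theorem 7 covers bounded $k$, so assume that $k$ is large.

**Step 1: Thinning.** Take a maximal $1/2$-separated subset of the $k$ points. Either it has at least $\sqrt k$ elements, or some ball of radius $1/2$ contains at least $\sqrt k$ of the points. We obtain an $\varepsilon$-separated set $B$ of size $n\ge\sqrt k$ that is either $1/2$-separated or has positive pairwise inner products.

**Step 2: One round.** Let $U\sim q$, where $q$ is a distribution on $B$ with $\max q\le1/4$. Write $\mathbb EU=me$ with $m\ge0$ and $|e|=1$. Put

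$$\Pi=I-ee^\top,\qquad\Sigma=\mathbb E[\Pi UU^\top\Pi],\qquad V=\operatorname{Tr}\Sigma .$$

For a unit vector $u$ we have $|\Pi u|^2\ge1-|\langle u,e\rangle|=\frac12\min_\pm|u\pm e|^2$. At most two points of $B$ are at distance less than $\varepsilon/2$ from $\{e,-e\}$. Hence

$$V\ge\varepsilon^2/16\qquad\text{and}\qquad V\ge(1-m)/64. \tag{2}$$

For the second inequality, the same argument gives $V\ge1/64$ if $B$ is $1/2$-separated. Otherwise $\langle u,e\rangle\ge0$ on $B$, so $V\ge1-m$.

Let $\eta=2^{-11}\sqrt{\log(n)/T}$ and define

$$\theta(u)=\frac\eta V\Big(\Pi u+\frac e{128}\Big),\qquad\bar\theta=\frac{\eta e}{128V},\qquad S=ee^\top+\frac\Sigma V+\frac Id .$$

The vectors $\theta(u)$ and $\bar\theta$ have norm at most $32\eta/\varepsilon^2\le1/(64\sqrt d)$, so Lemma 2 applies. Fix a unit vector $a$ and let $x=\langle a,e\rangle$. Since $\mathbb E\Pi U=0$, (2) gives

$$\Delta(a):=\mathbb E\langle U-a,\theta(U)\rangle=\frac\eta V\Big(V+\frac{m-x}{128}\Big)\ge\frac\eta2+\frac{\eta(1-x)}{128V}. \tag{3}$$

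Let $\mathcal I(a)$ be the relative entropy between the laws of the reward under $P_{\theta(U),S}$ and $P_{\bar\theta,S}$, averaged over $U$. Since $w=a^\top\Sigma a/V\le1-x^2$,

$$\mathcal I(a)\le\frac{2^{10}\eta^2}{V}\cdot\frac{w}{x^2+w+1/d}\le\frac{2^{10}\eta^2(1-x^2)}V\le2^{18}\eta\,\Delta(a). \tag{4}$$

**Step 3: The adversary.** Fix a target $R\in(0,\infty]$ and draw $U$ uniformly from $B$. Define functions of the observed history recursively by

$$D_t(u)=\sum_{s\le t}\langle u-a_s,\theta_s(u)\rangle,\qquad q_t(u)\propto\mathbb I\{D_s(u)<R\text{ for all }s<t\}\prod_{s<t}f_s(g_s\mid u).$$

Here $\theta_s$ and $S_s$ are built from $q_s$ as in Step 2, and $f_s(\cdot\mid u)$ is the density of $\langle a_s,y\rangle$ under $P_{\theta_s(u),S_s}$.

The adversary halts before round $t$ if $D_{t-1}(U)\ge R$, if $\max q_t>1/4$, or if $t=T+1$. Checking the conditions in this order defines disjoint events $E_1,E_2,E_3$. Until it halts, the adversary draws $y_t\sim P_{\theta_t(U),S_t}$. Afterwards it plays zero. Let $\tau$ be the number of rounds before halting.

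Given the history, $a_t$ and the event $\{\tau\ge t\}$, Bayes' rule shows that $U$ has law $q_t$. By (3),

$$\bar D:=\mathbb E D_\tau(U)=\mathbb E\sum_{t\le\tau}\Delta_t(a_t)\ge\frac{\eta T}2\,\mathbb P(E_3). \tag{5}$$

**Step 4: The posterior rarely concentrates.** On $E_2$ let $\hat U$ be the mode of $q_{\tau+1}$, and put $E=E_2\cap\{\hat U=U\}$. Given $E_2$ and the history, $U$ has law $q_{\tau+1}$. Hence $\mathbb P(E)\ge\mathbb P(E_2)/4$.

Let $\mathbb Q$ be the law obtained by drawing $y_t$ from $P_{\bar\theta_t,S_t}$, with all other definitions unchanged. Under $\mathbb Q$ the history is a stopped version of a process independent of $U$, and $\hat U$ is a function of that process. Therefore $\mathbb Q(E)\le1/n$.

By the chain rule and (4), the relative entropy between the two laws of $U$ and the stopped history is at most $2^{18}\eta\bar D$. Data processing gives $\mathbb P(E)\log n\le2^{18}\eta\bar D+\log2$. Together with (5),

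$$1-\mathbb P(E_1)\le\frac{2^{13}\bar D}{\sqrt{T\log n}}+\frac4{\log n}. \tag{6}$$

**Step 5: Choosing the target.** If $R=\infty$, then $E_1$ is empty and (6) gives $\mathbb E\operatorname{Reg}_T\ge\bar D\ge2^{-14}\sqrt{T\log n}$.

If $R=2^{-16}\sqrt{T\log n}$, then $\bar D\le R+1$, so $\mathbb P(E_1)\ge3/4$ for large $k$. The regret against $U$ differs from $D_\tau(U)$ by a martingale of variance at most $4T$. By Chebyshev's inequality, the difference exceeds $R/2$ in absolute value with probability at most $2^{36}/\log n$, which is below $1/4$ for large $k$. ∎

### 3.2. Exponential weights with trials

Giving an action constant weight costs order $1/\eta$ regret, which we cannot afford for many actions. A *trial* is much cheaper. It compares an action with the current mixture and stops as soon as the action falls one unit behind. An action that gains a lot has many starting times from which it never falls behind, and an oblivious adversary cannot move those times in response to the trials. A successful trial earns enough to pay for the new weight.

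The counters below resemble the test of Page (1954). Adding weight goes back to Herbster and Warmuth (1998), and Auer and Chiang (2016) test discarded arms at random times.

Let $d=2$. Choose a finite $1/T$-net $B\subset\mathcal A$ that contains the support of $p_0$. Restricting the comparator to $B$ costs at most $\sqrt\kappa$. Take the chain from Lemma 3, write $r\le r(\mathcal A)$ for its length, and let $f_i(Y)=\max_{u\in B_i}\langle Y,u\rangle$.

Trials are offered only to a short list. For $\hat Y\ne0$, the list $L(\hat Y)$ contains, for each $i\ge1$, the first 250 points of $B_i$ met in each direction around the circle from $\hat Y/|\hat Y|$. Set $L(0)=\emptyset$. The next lemma is proved in Appendix F.

**Lemma 9** *Let $w\in B_i\setminus B_{i-1}$ have angular distance $\rho$ from $B_{i-1}$. Suppose that for some $b>0$,*

$$\langle Y,w\rangle\ge f_{i-1}(Y)+b\qquad\text{and}\qquad\langle Y,w\rangle\ge f_i(Y)-b. \tag{7}$$

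*If $|\hat Y-Y|\le\rho|Y|/16+b/(8\rho)$, then $w\in L(\hat Y)$.*

The experts are the points of $B$. In the notation of Section 2.1, put

$$Y_t=\eta\sum_{s\le t}y_s,\qquad\hat Y_t=\eta\sum_{s\le t}\hat y_s,\qquad V_t=\eta^2M\sum_{s\le t}G_s^{-1}.$$

> **Algorithm 1: Exponential weights with trials**
>
> **Parameters:** $M=500r+1$, $\eta=(MT)^{-1/2}$, $h=\eta M$, $H=\lceil1/h\rceil$.
>
> Start with weights $W(u)=(p_0(u)+\mathbb I\{u=u_0\})/2$. Each action has a counter, initially zero, and is *live* while its counter is positive. In round $t$:
>
> 1. Set $q_t\propto W$. Reset the counters outside $L(\hat Y_{t-1})$ to zero. For each listed action toss a coin with bias $h$. If it shows heads and the counter is zero, set the counter to one.
> 2. Assign the listed actions to distinct slots in $\{1,\dots,M-1\}$ by a fixed rule. Draw a slot uniformly from $\{1,\dots,M\}$, where slot $M$ means a learning round. If the slot belongs to a live action, play it. Otherwise sample $a_t\sim p_t$.
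> 3. Draw $\omega_t$ uniformly from $[-1,1]$. In a learning round, subtract $\operatorname{sign}(g_t-\omega_t)$ from every positive counter. In the slot of a live action, add it to that action's counter.
> 4. Multiply each $W(u)$ by $\exp(z_t(u))$ and let $X$ be the total weight. *Promote* every action whose counter equals $H$: add $X/M$ to its weight and reset its counter.

**Proof [Theorem 6]** We may assume $T\ge64M$, since otherwise $\operatorname{Reg}_T\le2T$ suffices. Then $\gamma=4h\le1/2$ and $6\eta\gamma T=24$. Fix the sequence $(y_t)$ and $\iota\ge1$.

Let $\Lambda_t$ be the logarithm of the total weight after round $t$, and let $n_t$ be the number of promotions in that round. Then $\Lambda_0=0$ and

$$\lambda_t\le\Lambda_t-\Lambda_{t-1}\le\lambda_t+n_t/M. \tag{8}$$

Define $\Phi_t(w)=\langle Y_t,w\rangle-\Lambda_t$. It increases by at most 2 per round.

For a listed $w$, live or not, define $\xi_t(w)$ to be $\operatorname{sign}(\langle w,y_t\rangle-\omega_t)$ if its slot is drawn, $-\operatorname{sign}(g_t-\omega_t)$ in a learning round, and zero otherwise. For unlisted $w$ put $\xi_t(w)=0$. A live counter moves by $\xi_t(w)$, and for listed $w$,

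$$\mathbb E_t\xi_t(w)=\langle w-\mu_t,y_t\rangle/M. \tag{9}$$

**Step 1: Trials pay for promotions.** Let $j_t$ be the number of counters started in round $t$. Counters are nonnegative and each promotion removes $H$ from one of them. Hence

$$\sum_t\Big(j_t+\sum_{w\text{ live}}\xi_t(w)\Big)\ge H\sum_tn_t.$$

By (9), the variable $\langle a_t-\mu_t,y_t\rangle-\sum_{w\text{ live}}\xi_t(w)-j_t+Mh$ has nonnegative conditional mean. It is bounded by $3M$ in absolute value. Since $\eta H\ge1/M$ and $\eta MhT=M$, Azuma's inequality gives, with probability at least $1-e^{-\iota}$,

$$\eta\sum_tg_t\ge\eta\sum_t\langle\mu_t,y_t\rangle+\sum_t\frac{n_t}M-M-3\sqrt{2M\iota}.$$

By (8) and Lemma 1(b), it follows that with probability at least $1-2e^{-\iota}$,

$$\Lambda_T\le\eta\sum_tg_t+C(M+\iota). \tag{10}$$

It remains to bound $f_r(Y_T)-\Lambda_T$. Steps 2–4 prove the following statement.

**Claim.** *Let $b=2^{11}\kappa(\iota+\log M)$. Fix $w\in B_i\setminus B_{i-1}$ and deterministic times $s<t$ such that $Y_j$ satisfies (7) for all $s<j\le t$. With probability at least $1-10e^{-\iota}$,*

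$$\Phi_t(w)\le\max\{\Phi_s(w),0\}+b/2.$$

Draw all the randomness in advance, and consider a *shadow run* in which the promotions of $w$ after round $s$ are suppressed. It agrees with the real run until the first such promotion, in round $\sigma$ say, where $\sigma=\infty$ if there is none.

In the shadow run, the coins of $w$ after round $s$ affect only its counter and the action played in its slot. The feedback from that slot is used for nothing else, and $(y_j)$ is fixed. So the weights, the lists and the variables $\xi_j(w)$ of the shadow run are *independent of these coins*. Steps 2 and 3 analyse the shadow run.

**Step 2: The action is listed when needed.** The initial weights and Jensen's inequality give

$$\Lambda_j\ge\operatorname{Tr}(G_0V_j)-|\hat Y_j|-\log2 .$$

Thus the bias controls the variance. Related arguments on the ball appear in Abernethy and Rakhlin (2009) and Mayo (2026).

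Let $\rho$ be as in Lemma 9 and $\nu=\rho/(64\kappa)$. Apply Lemma 1(a) to the four vectors $(\pm\nu,0)$ and $(0,\pm\nu)$. With probability at least $1-4e^{-\iota}$, for all $j$,

$$|\hat Y_j-Y_j|\le\nu\operatorname{Tr}V_j+\frac{2\iota}\nu\le\frac\rho{64}\big(\Lambda_j+|\hat Y_j|+1\big)+\frac{128\kappa\iota}\rho .$$

If $\Phi_j(w)\ge1$, then $\Lambda_j+1\le|Y_j|$. Using $|\hat Y_j|\le|Y_j|+|\hat Y_j-Y_j|$ and rearranging gives $|\hat Y_j-Y_j|\le\rho|Y_j|/16+b/(8\rho)$. By Lemma 9, $w$ is therefore listed in round $j+1$ whenever $s<j\le t$ and $\Phi_j(w)\ge1$.

**Step 3: A rising action is promoted.** Since $\mathbb E_j\xi_j(w)^2\le2/M$, we have $\mathbb E_j\exp(\pm h(\xi_j(w)-\mathbb E_j\xi_j(w)))\le e^{2/T}$. Together with Lemma 1(b), this shows that with probability at least $1-4e^{-\iota}$, for all $n\le T$,

$$\Big|\sum_{j\le n}h\big(\xi_j(w)-\mathbb E_j\xi_j(w)\big)\Big|\le2+\iota,\qquad\Big|\sum_{j\le n}\big(\lambda_j-\eta\langle\mu_j,y_j\rangle\big)\Big|\le24+\iota. \tag{11}$$

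Work on this event and that of Step 2. Let $\phi=\max\{\Phi_s(w),0\}$, and suppose that after time $s$ the process $\Phi(w)$ first reaches $\phi+58+5\iota$ at a time $t_1\le t$. Let $t_0-1$ be the last time in $[s,t_1]$ at which it is below $\phi+1$. Then $\Phi_{t_0}(w)\le\phi+3$, and $w$ is listed in rounds $t_0+1,\dots,t_1$. By (8), (9) and (11), the walk $S_n=\sum_{t_0<j\le n}\xi_j(w)$ satisfies

$$S_{t_1}\ge(3+\iota)/h\ge H+\iota/h.$$

Its steps lie in $\{-1,0,1\}$. For each integer $0\le\ell\le\iota/h$, let $m_\ell$ be its last visit to $\ell$ in $[t_0,t_1]$. If the coin of $w$ shows heads in round $m_\ell+1$, then the counter is positive, follows a walk that stays above $\ell$, and reaches $H$ by time $t_1$.

There are at least $\iota/h$ such rounds, and they are determined independently of the coins. All their coins show tails with probability at most $(1-h)^{\iota/h}\le e^{-\iota}$. Otherwise $\sigma\le t_1$. So, whether or not $t_1$ exists, with probability at least $1-9e^{-\iota}$ the real run satisfies

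$$\Phi_{\min\{\sigma,t\}}(w)\le\phi+60+5\iota .$$

**Step 4: After the promotion.** At the stopping time $\sigma$, the action $w$ holds at least a fraction $1/(2M)$ of the weight. If $\sigma<t$, then

$$\Lambda_t-\Lambda_\sigma\ge\sum_{\sigma<j\le t}z_j(w)-\log(2M).$$

By Lemma 1(a), $\Phi_t(w)\le\Phi_\sigma(w)+\log(2M)+\iota$ except with probability $e^{-\iota}$. Since $60+6\iota+\log(2M)\le b/2$, the claim follows.

**Step 5: Working backwards.** Put $\iota_n=\iota+2\log n$ and $b_n=2^{11}\kappa(\iota_n+\log M)$. We construct a sequence of pairs $(i,t)$, starting from $(r,T)$ and stopping when $i=0$. For the $n$th pair, write $\psi_n=\max\{f_i(Y_t)-\Lambda_t,0\}$.

Given the $n$th pair, let $w$ attain $f_i(Y_t)$. Let $s\le t$ be the last time at which $Y_s$ violates (7) with $b=b_n$. Such a time exists because $Y_0=0$. If $s<t$, then $w\notin B_{i-1}$ and the claim applies with $\iota_n$. If $s=t$, its conclusion is trivial. There are two cases.

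- If the first inequality of (7) fails at $s$, move to $(i-1,s)$. The claim gives $\psi_n\le\psi_{n+1}+3b_n/2$.
- Otherwise the second fails, so $s<t$. Move to $(i,s)$. The claim gives $\psi_n\le\max\{\psi_{n+1}-b_n/2,\ b_n/2\}$.

The sequence is finite and depends only on $(y_t)$. By a union bound, all applications of the claim hold with probability at least $1-17e^{-\iota}$. Since $u_0$ has initial weight at least $1/2$, Lemma 1(a) bounds the last $\psi_n$ by $\iota+\log2$, except with probability $e^{-\iota}$.

Let $n$ be the first index with $\psi_n\le b_n$. At most $r$ of the earlier moves are of the first kind, so

$$\psi_1\le\Big(1+\frac{3r}2\Big)b_n-\frac{n-1-r}2\,b_1\le(2+2r)b_1+2^{11}\kappa\Big((2+3r)\log n-\frac n2\Big).$$

For every $n$ this is at most $C\kappa r(\iota+\log(2r))$. Combine it with (10), divide by $\eta$, and take $\iota=\log(20/\delta)$. The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. ∎

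## 4. Discussion

For unit-norm actions, fixed dimension and long horizons, the logarithm in the finite-action bound cannot be improved against adaptive adversaries. Against oblivious adversaries it can disappear, even on an infinite set, but the saving is at most of order $\sqrt{\log\log T}$.

Three questions remain open. Theorem 5 leaves a factor $\sqrt d$. On the circle, the dependence on the splitting number lies between $\sqrt r$ and $r^{3/2}\log(2r)$. Finally, we do not know whether Corollary 8(b) holds for action sets that do not lie on a sphere.

## Appendix A. Proof of Lemma 1

Write $z_t(v)=X+\beta$, where $X=\eta\langle v,\hat y_t\rangle$ and $\beta=\eta^2M\|v\|^2_{G_t^{-1}}$. Since $G_t\succeq\gamma G_0$, both $|X|$ and $\beta$ are at most $1/2$. Moreover, $\mathbb E_tX=\eta\langle v,y_t\rangle$ and $\mathbb E_tX^2\le\beta$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives (a). It also gives

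$$\mathbb E_te^{z_t(v)}\le1+\eta\langle v,y_t\rangle+4\beta .$$

The bound $|z_t(v)|\le1$ implies $|\lambda_t|\le1$. Let $\bar x=\sum_eq_t(e)x_t(e)$. By convexity, $\sum_eq_t(e)\|x_t(e)\|^2_{G_t^{-1}}\le d/(1-\gamma)\le2d$. Hence $\mathbb E_te^{\lambda_t}\le\exp(\eta\langle\bar x,y_t\rangle+4\eta\gamma)$.

In the other direction, Jensen's inequality gives $\lambda_t\ge z_t(\bar x)$, so (a) yields $\mathbb E_t\exp(\eta\langle\bar x,y_t\rangle-\lambda_t)\le1$. Part (b) follows because $|\langle\bar x-\mu_t,y_t\rangle|\le2\gamma$. ∎

## Appendix B. Proof of Lemma 2

Let $Z_1,\dots,Z_d$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Diagonalize $S=\sum_is_ie_ie_i^\top$ and put $\zeta=\frac14\sum_i\sqrt{s_i}Z_ie_i$, so that $|\zeta|\le\sqrt3/4$. Under $P_{\theta,S}$, let $y$ equal $2\theta+\zeta$ or $2\zeta$ with equal probability. Then $|y|\le1$ and $\mathbb Ey=\theta$.

Write $\langle a,\zeta\rangle=\langle v,Z\rangle$ and $\sigma=|v|=\|a\|_S/4$. The density $f$ of this variable is even, and it is log-concave because marginals of log-concave densities are log-concave.

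The square root of the joint density of $Z$ has directional derivatives of $L^2$ norm $\pi/2$ in every unit direction. Shifting $Z$ by $sv/\sigma^2$ and using data processing gives

$$\big\|\sqrt{f(\cdot-s)}-\sqrt f\big\|_2\le\pi|s|/(2\sigma). \tag{12}$$

For $0\le s\le\sigma/8$ we have $f(s)\ge f(0)/2$. Otherwise log-concavity would give $f(x+s)\le f(x)/2$ for all $x\ge0$. The total variation distance between $f$ and its shift would then be at least $1/4$, while (12) bounds it by $\pi/16$.

Consequently $f(x-s)\le2f(x/2)$ for all $x$ and $|s|\le\sigma/8$. This follows from unimodality if $|x|\ge2|s|$, and from the previous paragraph otherwise.

The reward has density $p_s(x)=\frac12f(x-s)+\frac14f(x/2)$, where $s=2\langle a,\theta\rangle$ satisfies $|s|\le\sigma/8$. Any two such densities have ratio at most 5. Bounding relative entropy by $\chi^2$, and then using convexity of the squared Hellinger distance and (12), gives

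$$\mathrm{KL}(p_s,p_{s'})\le(1+\sqrt5)^2\big\|\sqrt{p_s}-\sqrt{p_{s'}}\big\|_2^2\le\frac{13(s-s')^2}{\sigma^2}=\frac{832\langle a,\theta-\theta'\rangle^2}{\|a\|_S^2}.\qquad∎$$

## Appendix C. Proof of Lemma 3

Given a finite set $F$ with at least two points, build $F'\subset F$ as follows. Scan the ordered pairs $(u,v)$ of distinct points by nondecreasing distance. If no point selected so far is within $24|u-v|$ of $u$, select $u$ with *partner* $v$ and *radius* $|u-v|$.

Then $\operatorname{dist}(u,F')\le24|u-v|$ for every pair. The distance between two selected points exceeds 24 times the larger of their radii. In particular, the partner of a selected point is not selected, so $\emptyset\ne F'\ne F$. Iterating from $B$ reaches a single point after some number $r$ of steps. Reversing the order gives the chain and (1).

We claim that a point selected in step $j$ lies in a tree of depth $j$ contained in the ball of twice its radius around it. For $j=0$, use radius zero. For the inductive step, take $u$ with partner $v$, and let $\rho$ be the larger of their radii from the previous step. Then $|u-v|>24\rho$. Their trees have diameter at most $4\rho$ and distance greater than $20\rho$, and both lie within $2|u-v|$ of $u$. This proves the claim, and so $B$ contains a tree of depth $r$.

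Finally, group the points of $B_i\setminus B_{i-1}$ by their nearest point in $B_{i-1}$ and the dyadic range $[\rho,2\rho)$ of their distance to it. At most $\log_2(4/\varepsilon)$ ranges are needed. By (1), each group is $\rho/24$-separated, so comparing volumes bounds its size by $97^d$. Hence $|B_i|\le100^d\log_2(4/\varepsilon)|B_{i-1}|$, which gives the last assertion. ∎

## Appendix D. Proof of Theorem 5

Write $N=N_T$, and note that $N\le(3T^{1/4})^d$.

**Step 1: Lower bound.** For finite $\mathcal A$, apply Theorem 4 directly. Otherwise $N\to\infty$. Put $K=(2d\log N)^{1/4}$ and $\varepsilon=KT^{-1/4}$, which is at most one for large $T$. By comparing volumes, a maximal $\varepsilon$-separated set $B\subset\mathcal A$ has at least $N/(3K)^d$ points. For large $T$ we therefore have

$$\sqrt N\le|B|\le N,\qquad T=2d\varepsilon^{-4}\log N. \tag{13}$$

Theorem 4 applied to $B$ gives the lower bound.

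**Step 2: The agent.** Let $D=T^{-1/4}$, and let $(c_e)$ be a $D$-separated subset of $\mathcal A$ of size $N$. The balls of radius $D$ around these points cover $\mathcal A$. Let $K_e$ be the convex hull of the actions within $D$ of $c_e$.

Expert $e$ runs projected gradient ascent on $K_e$, starting at $c_e$, with gradients $\hat y_t$ and step size $\alpha=D\sqrt{\gamma/(\kappa T)}$. It proposes a distribution whose mean is its iterate $x_t(e)$. Use Section 2.1 with

$$M=1,\qquad\eta=\sqrt{\log(N)/(dT)},\qquad q_t(e)\propto\exp\Big(\sum_{s<t}z_s(x_s(e))\Big).$$

For large $T$ we have $T^{-1/2}\le\gamma\le1/2$.

**Step 3: Within a cell.** Put

$$\mathcal E=D\Big|\sum_t(y_t-\hat y_t)\Big|+\frac{D^2}{2\alpha}+\frac\alpha2\sum_t|\hat y_t|^2 .$$

For $u\in K_e$, the last two terms bound $\sum_t\langle u-x_t(e),\hat y_t\rangle$ (Zinkevich, 2003). Hence

$$\sum_t\langle u,y_t\rangle\le\sum_t\langle c_e,y_t-\hat y_t\rangle+\sum_t\langle x_t(e),\hat y_t\rangle+\mathcal E .$$

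Since $\mathbb E_t|\hat y_t|^2\le\kappa/\gamma$, we have $\mathbb E\mathcal E\le2D\sqrt{\kappa T/\gamma}\le\kappa\sqrt T$.

**Step 4: Across cells.** Let $X_e=\sum_t(\eta\langle c_e/2,y_t\rangle-z_t(c_e/2))$. Lemma 1(a) gives $\mathbb E\exp(X_e)\le1$, so $\mathbb E\max_eX_e\le\log N$. Using $\|c_e\|_{G_t^{-1}}^2\le2\|x_t(e)\|_{G_t^{-1}}^2+2\kappa D^2/\gamma$, we obtain

$$\eta\sum_t\langle u,y_t\rangle\le\sum_tz_t(x_t(e))+2X_e+\eta\mathcal E+\eta\kappa\sqrt T .$$

The first sum on the right is at most $\log N+\sum_t\lambda_t$. By Lemma 1(b),

$$\mathbb E\operatorname{Reg}_T\le\frac{3\log N}\eta+6\gamma T+2\kappa\sqrt T=15\sqrt{dT\log N}+2\kappa\sqrt T .$$

For infinite $\mathcal A$, the last term is eventually at most $\sqrt{dT\log N}$. For finite $\mathcal A$, the cells are eventually single points, and the same calculation holds without this term. ∎

## Appendix E. Proofs of Theorem 7 and Corollary 8

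**Proof [Theorem 7]** Choose $y$ orthogonal to some action and scaled so that $\max_a|\langle a,y\rangle|=1$. Let $y_t=\epsilon_ty$ with independent uniform signs. Khintchine's inequality gives expected regret at least $\frac12\mathbb E|\sum_t\epsilon_t|\ge\sqrt{T/8}$.

For the second claim, draw a uniform point $U$ of the tree in advance. Use $r$ phases of $n=\lfloor T/r\rfloor\ge\varepsilon^{-4}$ rounds, followed by zeros. In each phase the current subtree splits into $F_0$ and $F_1$, and the half $F_\sigma$ that contains $U$ becomes the next subtree. Fix points $v_0\in F_0$ and $v_1\in F_1$, and put

$$\rho=|v_0-v_1|,\qquad\beta=\frac1{64\rho^2\sqrt{dn}}\le\frac1{64\sqrt d}.$$

Throughout the phase, draw $y_t$ independently from $P_{\beta v_\sigma,I/d}$. This adversary is oblivious.

Condition on the earlier phases, so that $\sigma$ is uniform. Let $\mathbb P_\sigma$ be the law of the phase given $\sigma$, and let $X_\sigma$ be the expectation of $\sum_t|a_t-v_\sigma|^2$ under it. We claim that $X_0+X_1\ge n\rho^2/8$.

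Suppose not. Since $\langle a,v_0-v_1\rangle=\langle a-v_0,v_0-v_1\rangle+\rho^2/2$, Lemma 2 gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le2^{10}d\beta^2\big(2\rho^2X_0+n\rho^4/2\big)\le1/4 .$$

By Pinsker's inequality, $\mathbb P_0(|a_t-v_0|\ge\rho/2)+\mathbb P_1(|a_t-v_1|\ge\rho/2)\ge1/2$ in each round. Summing over the phase gives a contradiction.

Now $\langle U-a,v_\sigma\rangle=\frac12(|a-v_\sigma|^2-|U-v_\sigma|^2)$ and $|U-v_\sigma|\le\rho/5$. The expected regret against $U$ in the phase is therefore at least

$$\frac{\beta n\rho^2}2\Big(\frac1{16}-\frac1{25}\Big)=c\sqrt{n/d}.$$

Sum over the $r$ phases. ∎

**Proof [Corollary 8]** (a) Suppose that $\mathcal A_\star$ contains a tree of depth two, and let $s$ be its largest angle. The pair containing that point has diameter at least $s/\pi$, while its distance from the other pair is at most $s$. This contradicts the definition of a tree, so $r(\mathcal A_\star)=1$. Also $N_T=\Theta(\log T)$. Apply Theorems 5–7.

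(b) For finite $\mathcal A$ the ratio is bounded. Otherwise apply Lemma 3 to the set $B$ in (13). For large $T$ it gives an $\varepsilon$-separated tree whose depth satisfies $c\log N_T/\log\log T\le r\le\log_2N_T$. By (13) we have $T\ge2r\varepsilon^{-4}$, so Theorem 7 gives

$$R_T^{\rm ob}\ge c\sqrt{\frac{T\log N_T}{d\log\log T}}.$$

Compare this with Theorem 5.

(c) The first statement follows from Theorem 5, and the second from Theorems 6 and 7. ∎

## Appendix F. Proof of Lemma 9

Distances between points of the circle are angular in this proof, so (1) holds with 38 in place of 24. Let $\varphi=Y/|Y|$, and let $\alpha$ be its distance from $B_{i-1}$. By (7), the distance from $\varphi$ to $w$ is $\alpha-\beta$ for some $\beta>0$. The triangle inequality gives $\beta\le\rho\le2\alpha$. For $0\le x\le\alpha$, define

$$F(x)=|Y|\big(\cos(\alpha-x)-\cos\alpha\big)=2|Y|\sin(\alpha-x/2)\sin(x/2).$$

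Then $b\le F(\beta)\le|Y|\alpha\rho$.

**From the estimate to $\varphi$.** These inequalities and the hypothesis give $|\hat Y-Y|\le|Y|\alpha/4<|Y|$. So the direction of $\hat Y$ is within $\arcsin(\alpha/4)\le\alpha/2$ of $\varphi$. The points of $B_i$ on the arc between them are at distance at least $\alpha/2$ from $B_{i-1}$. They are therefore $\alpha/76$-separated, and there are at most 39 of them.

**From $\varphi$ to $w$.** Let $u\in B_i$ lie on the shortest arc from $\varphi$ to $w$, at distance $\alpha-x$ from $\varphi$, where $\beta\le x\le\alpha$. By (7), $F(x)\le F(\beta)+b\le2F(\beta)$. On the other hand, $\sin(z)/z$ decreases on $(0,\pi)$, so

$$\frac{F(x)}{F(\beta)}\ge\frac{\alpha-x/2}{\alpha-\beta/2}\cdot\frac{x/\pi}{\beta/2}\ge\frac{x}{\pi\beta}.$$

Hence $x\le2\pi\beta$. All such points $u$ are at distance at least $\beta$ from $B_{i-1}$, so they are $\beta/38$-separated. There are at most $38(2\pi-1)+1<203$ of them.

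The two arcs join the direction of $\hat Y$ to $w$ and together contain fewer than 250 points of $B_i$. Thus $w\in L(\hat Y)$. ∎
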